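\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{booktabs}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Holonomy and global convergence of the spectral-scaling BFGS method on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memoryless quasi-Newton methods on Riemannian manifolds can converge globally with neither a convex objective function nor an isometric vector transport.
This paper studies what happens when the approximate inverse Hessian is kept and is moved by congruence with a smooth invertible transport.
We consider the spectral-scaling BFGS method with Li--Fukushima regularization or Powell's damping, and with Wolfe steps of bounded length, on a power $M^p$ of a compact connected manifold.
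If the products of the transport along polygons are uniformly bounded below, the gradient norms have lower limit zero for every smooth function.
If the product along one closed polygon has an eigenvalue of modulus less than one and $p\geq3$, there are a smooth function and a run, started from the identity operator and using strong Wolfe steps, whose gradients stay away from zero.
These two cases cover all irreducible transports and all nonexpansive transports.
In particular, for $p\geq3$, a nonexpansive transport guarantees convergence if and only if it is isometric.
We deduce counterexamples for the standard transports on oblique and Stiefel manifolds of suitable sizes.
For an off-diagonal cost function, we also exhibit an open set of initial data that admit nonconvergent runs.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A quasi-Newton method on a Riemannian manifold has to move its curvature information from one tangent space to the next.
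The most convenient vector transports for this purpose, such as the orthogonal projection and the differentiated retraction, are usually not isometric \cite{absil2008}.

The standard convergence results for methods with full memory assume isometry.
Ring and Wirth \cite{ring2012} analyzed the BFGS method, and Huang, Gallivan, and Absil \cite{huang2015} the restricted Broyden class, under convexity assumptions.
Huang, Absil, and Gallivan \cite{huang2018} removed convexity by means of a cautious update, but retained isometry.
Recently, Tian et al.\ \cite{tian2026} avoided transports by working in coordinates.
The situation is better for conjugate gradient methods, where it suffices that the transport does not increase norms \cite{ring2012}.
Sato and Iwai \cite{sato2015} enforced this property by scaling, and Sato \cite{sato2022} extended their approach to general maps.

Narushima et al.\ \cite{narushima2023} dispensed with both convexity and isometry for a memoryless version of the spectral-scaling Broyden family of Chen and Cheng \cite{chen2013}.
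Sakai and Iiduka \cite{sakai2023} added a parameter to that method and allowed more general maps.
Both papers safeguard the secant pair by Li--Fukushima regularization \cite{li2001} or by a form of Powell's damping \cite{nocedal2006}.
In Euclidean space, these safeguards also make the BFGS method with full memory converge on nonconvex functions \cite{byrd1989, li2001}.
It is therefore natural to ask whether the memory can be kept on a manifold when the transport is not isometric (see Table \ref{tab:results}).

In this paper, we show that the answer depends on the holonomy of the transport, i.e., on its products along polygons.
We work on powers $M^p$ of a compact connected manifold, of which the oblique manifold is an example.
The transport is smooth and invertible, it acts on the approximate inverse Hessian by congruence, and the steps have bounded length.
Our results for the safeguarded BFGS method are as follows.
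\begin{itemize}
\item If the holonomy is bounded below, the method converges globally for every smooth function (Theorem \ref{thm:convergence}).
\item If a closed polygon has a holonomy eigenvalue of modulus less than one and $p\geq3$, the method can fail. It does so from the identity operator and for arbitrary strong Wolfe constants (Theorem \ref{thm:failure}).
\item For $p\geq3$ and irreducible or nonexpansive transports, this gives a necessary and sufficient condition for global convergence. In the nonexpansive case, the condition is isometry (Theorem \ref{thm:main}).
\end{itemize}
Thus, the convergence theory of \cite{narushima2023, sakai2023} does not extend to full memory, even for the oblique manifold and the transport used in the experiments of \cite{sakai2023}.
Theorem \ref{thm:example} shows that it fails for an instance of their off-diagonal test problem.
On the other hand, a vanishing shift of the operator restores global convergence for every invertible transport (Theorem \ref{thm:convergence}).

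The convergence proof is a variant of the determinant arguments of Powell \cite{powell1976} and Byrd and Nocedal \cite{byrd1989}.
Most of the work lies in Theorem \ref{thm:failure}.
The idea of prescribing nearly cyclic iterates and then interpolating a function goes back to Powell \cite{powell1984}.
It was used for the unsafeguarded Euclidean BFGS method by Dai \cite{dai2002} and Mascarenhas \cite{mascarenhas2004}; see \cite{diao2026, liu2026} for recent counterexamples.
In our construction, all secant pairs are uniformly well conditioned, and the failure is caused by the transport.

Section \ref{sec:preliminaries} fixes the notation and recalls two tools.
Section \ref{sec:method} describes the method.
Section \ref{sec:analysis} proves the characterization.
Section \ref{sec:examples} treats the oblique and Stiefel manifolds, and Section \ref{sec:conclusion} lists what remains open.

\begin{table}[htbp]
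\caption{Global convergence of safeguarded Riemannian quasi-Newton methods for nonconvex functions.\label{tab:results}}
\centering
\begin{tabular}{lcc}
\toprule
 & isometric transport & nonisometric transport \\
\midrule
memoryless & \cite{narushima2023, sakai2023} & \cite{narushima2023, sakai2023} \\
full memory & \cite{huang2018} (cautious update) & this work \\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical preliminaries}\label{sec:preliminaries}
Smooth means $C^\infty$.
A retraction on a Riemannian manifold $M$ is a smooth map $R:TM\to M$ with $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$.
A vector transport is a smooth family of linear maps $\mathcal{T}_\sigma:T_xM\to T_{R_x(\sigma)}M$, $\sigma\in T_xM$, with $\mathcal{T}_0=\mathrm{id}$.
An example is the differentiated retraction $\mathcal{T}^R_\sigma:=\mathrm{D}R_x(\sigma)$.
We call $\mathcal{T}$ nonexpansive if $\lVert\mathcal{T}_\sigma\rVert\leq1$ for all $\sigma$, and isometric if every $\mathcal{T}_\sigma$ is an isometry.
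We write vectors and operators in orthonormal bases, so that $\top$ denotes the adjoint.
The following assumption is in force in Sections \ref{sec:preliminaries}--\ref{sec:analysis}.

\begin{assumption}\label{asm:geometry}
The manifold $M$ is compact, connected, without boundary, and of dimension $n\geq1$. Every $\mathcal{T}_\sigma$ is invertible.
\end{assumption}

The power $M^p$ carries the product metric, and $R$ and $\mathcal{T}$ act on it componentwise.

\begin{definition}
A polygon is a finite sequence $x_{i+1}=R_{x_i}(\sigma_i)$, $0\leq i<m$, with sides $\sigma_i$.
It is closed if $x_m=x_0$.
Its holonomy is $\Phi:=\mathcal{T}_{\sigma_{m-1}}\cdots\mathcal{T}_{\sigma_0}$.
\begin{itemize}
\item The holonomy of $\mathcal{T}$ is bounded below if $\sup\lVert\Phi^{-1}\rVert<\infty$, where the supremum is over all polygons.
\item A contracting cycle is a closed polygon whose holonomy has an eigenvalue of modulus less than one.
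\item $\mathcal{T}$ is irreducible if, for some $o\in M$, no subspace of $T_oM$ other than $\{0\}$ and $T_oM$ is invariant under the holonomies of all closed polygons at $o$.
\end{itemize}
\end{definition}

For small $r_0>0$, the map $(x,\sigma)\mapsto(x,R_x(\sigma))$ is a diffeomorphism from $\{\lVert\sigma\rVert<r_0\}$ onto a neighborhood of the diagonal.
Hence, any two points can be joined by a polygon with a uniformly bounded number of sides, all shorter than $r_0$.

Let $f$ be smooth, $x_{k+1}=R_{x_k}(\sigma_k)$, and $g_k:=\mathrm{grad}f(x_k)$.
Fix $0<c_1<c_2<1$, and let $\mathcal{S}$ be either $\mathcal{T}^R$ or $\mathcal{T}$.
The Wolfe conditions for a step with $g_k^\top\sigma_k<0$ are
\begin{align}\label{eq:wolfe}
f(x_{k+1})\leq f(x_k)+c_1g_k^\top\sigma_k,\qquad
g_{k+1}^\top\mathcal{S}_{\sigma_k}(\sigma_k)\geq c_2g_k^\top\sigma_k.
\end{align}
The strong Wolfe conditions also require $\lvert g_{k+1}^\top\mathcal{S}_{\sigma_k}(\sigma_k)\rvert\leq c_2\lvert g_k^\top\sigma_k\rvert$.
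The choice $\mathcal{S}=\mathcal{T}^R$ gives the usual conditions, and $\mathcal{S}=\mathcal{T}$ gives those of \cite{sato2022, sakai2023}.
Our results hold for both.

We use the following form of the Schauder--Tychonoff theorem: every continuous self-map of a countable product of nonempty compact convex subsets of Euclidean spaces has a fixed point.
We also use the linear step of the classical Lyapunov--Perron method.
For a sequence of matrices, we write $A_{k,j}:=A_{k-1}\cdots A_j$.

\begin{lemma}\label{lem:perron}
Let $(A_k)_{k\geq0}$ be an $\ell$-periodic sequence of square matrices, and let $\lambda>0$ be such that $A_{\ell,0}$ has no eigenvalue of modulus $\lambda^\ell$.
On the sequences with $\sup_k\lambda^{-k}\lVert h_k\rVert<\infty$, there is a bounded linear operator $\mathcal{G}$ such that $\zeta=\mathcal{G}h$ solves $\zeta_{k+1}=A_k\zeta_k+h_k$.
On bounded sets, $\mathcal{G}$ is continuous with respect to termwise convergence.
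\end{lemma}
\begin{proof}
Let $\Pi_k$ be the spectral projector of $A_{k+\ell,k}$ for the eigenvalues of modulus greater than $\lambda^\ell$.
Then $A_k\Pi_k=\Pi_{k+1}A_k$, and $A_k$ is a bijection between the ranges of these projectors.
With inverses taken on those ranges, set
\begin{align*}
\zeta_k:=\sum_{j<k}A_{k,j+1}(I-\Pi_{j+1})h_j-\sum_{j\geq k}A_{j+1,k}^{-1}\Pi_{j+1}h_j.
\end{align*}
After multiplication by $\lambda^{-k}$, the terms decay geometrically in $\lvert k-j\rvert$, uniformly on bounded sets. All the claims follow.
\end{proof}

\section{Spectral-scaling Broyden family with full memory}\label{sec:method}
Let $H_k$ be a symmetric positive definite operator on the tangent space at $x_k$.
We set
\begin{align*}
\sigma_k=-\alpha_kH_kg_k,\quad T_k=\mathcal{T}_{\sigma_k},\quad s_k=T_k\sigma_k,\quad y_k=g_{k+1}-T_kg_k.
\end{align*}
As in \cite{narushima2023, sakai2023}, we replace $y_k$ by a vector $z_k$.
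If $s_k^\top y_k\geq\hat\nu\lVert s_k\rVert^2$, then $z_k=y_k$.
Otherwise, we use Li--Fukushima regularization with $\hat\nu>0$,
\begin{align}\label{eq:li}
z_k=y_k+\left(\hat\nu+\max\left\{0,-\frac{s_k^\top y_k}{\lVert s_k\rVert^2}\right\}\right)s_k,
\end{align}
or Powell's damping with $\hat\nu\in(0,1)$,
\begin{align}\label{eq:powell}
z_k=\nu_ky_k+(1-\nu_k)s_k,\qquad\nu_k=\frac{(1-\hat\nu)\lVert s_k\rVert^2}{\lVert s_k\rVert^2-s_k^\top y_k}.
\end{align}
The spectral-scaling parameter $\tau_k$ is a fixed positive continuous function of $s_k^\top z_k/\lVert s_k\rVert^2$ and $\lVert z_k\rVert/\lVert s_k\rVert$.
This includes $\tau_k=1$, $\tau_k=s_k^\top z_k/\lVert z_k\rVert^2$, and the choice in \cite{sakai2023}.
If the step lengths $\lVert\sigma_k\rVert$ are bounded, then $\lVert y_k\rVert=O(\lVert s_k\rVert)$ by compactness.
Hence, there are positive constants, depending on the run only through the bound on its steps, such that
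\begin{align}\label{eq:z}
\underline{\nu}\lVert s_k\rVert^2\leq s_k^\top z_k,\qquad\lVert z_k\rVert\leq\overline{\nu}\lVert s_k\rVert,\qquad\underline{\tau}\leq\tau_k\leq\overline{\tau}.
\end{align}

We move the operator by congruence, $\tilde H_k:=T_kH_kT_k^\top$.
For an isometric transport, this agrees with the formula $T_kH_kT_k^{-1}$ in \cite{huang2015, sakai2023}.
For other transports, the latter operator is generally not symmetric, whereas $\tilde H_k$ is symmetric and positive definite.
The update is
\begin{align}\label{eq:update}
H_{k+1}=\tilde H_k-\frac{\tilde H_kz_kz_k^\top\tilde H_k}{z_k^\top\tilde H_kz_k}+\frac{s_ks_k^\top}{\tau_ks_k^\top z_k}+\phi_k(z_k^\top\tilde H_kz_k)w_kw_k^\top,
\end{align}
where $w_k=s_k/(s_k^\top z_k)-\tilde H_kz_k/(z_k^\top\tilde H_kz_k)$.
It preserves positive definiteness for $\phi_k\geq0$.

\begin{algorithm}
\caption{Spectral-scaling Broyden family with full memory.\label{alg:full}}
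\begin{algorithmic}[1]
\Require A point $x_0$, an operator $H_0\succ0$, and a bounded sequence $(\phi_k)\subset[0,\infty)$.
\For{$k=0,1,\ldots$, as long as $g_k\neq0$,}
\State Choose $\alpha_k>0$ such that $\sigma_k=-\alpha_kH_kg_k$ satisfies \eqref{eq:wolfe}.
\State Move to $x_{k+1}=R_{x_k}(\sigma_k)$, and form $s_k$, $z_k$, and $\tau_k$.
\State Obtain $H_{k+1}$ from \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is an infinite sequence generated by Algorithm \ref{alg:full} with $\sup_k\lVert\sigma_k\rVert<\infty$.
The method is \emph{globally convergent} on a manifold if $\liminf_k\lVert g_k\rVert=0$ for every smooth $f$ and every run.

The BFGS method is the case $\phi_k=1$.
For $X\succeq0$ with $\sigma^\top X\sigma>0$, define
\begin{align*}
X/\sigma:=X-\frac{X\sigma\sigma^\top X}{\sigma^\top X\sigma},\quad\text{so that}\quad v^\top(X/\sigma)v=\min_{t\in\mathbb{R}}(v-t\sigma)^\top X(v-t\sigma).
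\end{align*}
In terms of $B_k:=H_k^{-1}$, the BFGS update reads
\begin{align}\label{eq:bfgs}
B_{k+1}=T_k^{-\top}(B_k/\sigma_k)T_k^{-1}+\tau_k\frac{z_kz_k^\top}{s_k^\top z_k}.
\end{align}

\section{Convergence analysis}\label{sec:analysis}
The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

\subsection{Holonomy that is bounded below}
\begin{proposition}\label{prop:growth}
If a run satisfies $\lVert B_k\rVert=O(k)$, then $\liminf_k\lVert g_k\rVert=0$.
This remains true if a shift $\omega_kI$ with $0\leq\omega_k\leq1$ is added to the right-hand side of \eqref{eq:update}.
\end{proposition}
\begin{proof}
Set $q_k:=\sigma_k^\top B_k\sigma_k/\lVert\sigma_k\rVert^2$. We first show that
\begin{align}\label{eq:det}
\det(I+H_{k+1})\leq C\min\{1,q_k\}\det(I+H_k).
\end{align}
Omit the index $k$, let $\tilde B:=\tilde H^{-1}$, and let $B_+=\tilde B/s+\tau zz^\top/(s^\top z)$ be the BFGS update.
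The determinant formulas for rank-one and BFGS updates, together with \eqref{eq:z}, give
\begin{align*}
\det B_+&=\frac{\tau s^\top z}{s^\top\tilde Bs}\det\tilde B,\\
\det(I+B_+)&\leq C\det(I+\tilde B/s)=C\,\frac{s^\top\tilde B(I+\tilde B)^{-1}s}{s^\top\tilde Bs}\det(I+\tilde B).
\end{align*}
Dividing the second relation by the first, we obtain
\begin{align*}
\det(I+B_+^{-1})\leq C\min\{1,s^\top\tilde Bs/\lVert s\rVert^2\}\det(I+\tilde H).
\end{align*}
Since $T_k$ and $T_k^{-1}$ are uniformly bounded, \eqref{eq:det} follows for $\phi_k=1$.
The right-hand side of \eqref{eq:update} is affine and nondecreasing in $\phi_k$, and positive definite at $\phi_k=0$.
It is therefore at most $\max\{1,\phi_k\}B_+^{-1}$.
The shift changes $\det(I+H_{k+1})$ by a bounded factor.
This proves \eqref{eq:det}.

Since $\det(I+H_k)\geq1$, we get $-\sum_{j<k}\log\min\{1,q_j\}\leq Ck$ for $k\geq1$.
Thus, for some $c>0$ and every $k$, at least half of the indices $j<k$ satisfy $q_j\geq c$.
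Consequently, $\sum_kq_k/\lVert B_k\rVert=\infty$.

We finish with Zoutendijk's argument.
By smoothness and compactness, $\lVert\mathcal{S}_{\sigma_k}^\top g_{k+1}-g_k\rVert\leq C\lVert\sigma_k\rVert$.
The second condition in \eqref{eq:wolfe} therefore gives $\lvert g_k^\top\sigma_k\rvert\leq C\lVert\sigma_k\rVert^2$, and the first gives
\begin{align*}
f(x_k)-f(x_{k+1})\geq c\,\frac{(g_k^\top\sigma_k)^2}{\lVert\sigma_k\rVert^2}\geq c\,\frac{q_k}{\lVert B_k\rVert}\lVert g_k\rVert^2.
\end{align*}
The last inequality holds because $g_k$ is parallel to $B_k\sigma_k$ and $\lVert B_k\sigma_k\rVert^2\leq\lVert B_k\rVert\sigma_k^\top B_k\sigma_k$.
Summing over $k$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:convergence}
Algorithm \ref{alg:full} is globally convergent on $M^p$ for every $p\geq1$ in each of the following cases.
\begin{enumerate}
\item[(a)] The holonomy of $\mathcal{T}$ is bounded below, and $\phi_k\geq1$ for all $k$.
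\item[(b)] The shift $\omega_kI$ with $\omega_k=\min\{1/(k+1),\lVert g_{k+1}\rVert\}$ is added to \eqref{eq:update}.
\end{enumerate}
\end{theorem}
\begin{proof}
Assumption \ref{asm:geometry} and the bound on the holonomy pass to $M^p$.
In case (a), $B_{k+1}$ is at most its BFGS value, so $B_{k+1}\preceq T_k^{-\top}B_kT_k^{-1}+CI$.
Iterating gives $\lVert B_k\rVert\leq(\lVert B_0\rVert+Ck)\sup\lVert\Phi^{-1}\rVert^2$, and Proposition \ref{prop:growth} applies.
In case (b), $\liminf_k\lVert g_k\rVert>0$ would give $\lVert B_{k+1}\rVert\leq1/\omega_k=O(k)$, which contradicts the proposition.
\end{proof}

\subsection{Contracting cycles}
\begin{theorem}\label{thm:failure}
Suppose that $\mathcal{T}$ has a contracting cycle whose sides have length at most $\Delta$.
Let $p\geq3$ and $\phi_k=1$.
Fix any Wolfe constants, either safeguard \eqref{eq:li} or \eqref{eq:powell}, and any rule for $\tau_k$ as in Section \ref{sec:method}.
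Then there are a smooth function $f:M^p\to\mathbb{R}$ and a run with $H_0=I$ such that all steps satisfy the strong Wolfe conditions, $\lVert\sigma_k\rVert\leq2\Delta$, and
\begin{align*}
\inf_k\lVert g_k\rVert>0.
\end{align*}
\end{theorem}

The idea is to let two components of the iterate travel around the cycle together.
The steps are then almost tangent to a diagonal in $M^p$, while the transport makes $B_k$ grow in a normal direction.
The following identity shows that the update hardly affects a part of $B_k$ whose kernel almost contains the step.

\begin{lemma}\label{lem:split}
Let $E,D\succeq0$, $\sigma^\top E\sigma>0$, and $D\sigma=Db$. With $L:=I-E\sigma b^\top/(\sigma^\top E\sigma)$, we have
\begin{align*}
(E+D)/\sigma=E/\sigma+L\left(D-\frac{Dbb^\top D}{\sigma^\top E\sigma+b^\top Db}\right)L^\top.
\end{align*}
\end{lemma}
\begin{proof}
Given $v$, write $t=t'+\sigma^\top Ev/(\sigma^\top E\sigma)$.
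Since $\sigma-b\in\ker D$, the quantity $(v-t\sigma)^\top(E+D)(v-t\sigma)$ equals
\begin{align*}
v^\top(E/\sigma)v+t'^2\sigma^\top E\sigma+(L^\top v-t'b)^\top D(L^\top v-t'b).
\end{align*}
Minimizing over $t'$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:failure}]
It suffices to treat $p=3$.
Indeed, if $f$ does not depend on the other components and $H_0=I$, those components never move.

\medskip\noindent\emph{Step 1: A periodic polygon.}
For a nonzero side $\sigma$ in $M$, let $Q_\sigma$ be $\mathcal{T}_\sigma$ followed by the orthogonal projection onto $(\mathcal{T}_\sigma\sigma)^\perp$.
Its kernel is $\mathbb{R}\sigma$.
Starting at the base point of the contracting cycle, choose $n$ nonzero sides, each in the range of the product of the preceding maps $Q_\sigma$.
The rank of the product drops by one at each side, so the product of all $n$ maps is zero.
Adding at most one side, we obtain a closed polygon $\Gamma_0$.

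We take the sides of $\Gamma_0$ shorter than $\min\{r_0,\Delta\}$.
We also take them so short that $\Gamma_0$ followed by the given cycle is still a contracting cycle, which we call $\Gamma$.
This is possible because eigenvalues depend continuously on the matrix.
Zero sides are discarded.

In $M^3$, alternate between moving the first two components together along a side of $\Gamma$ and moving the third along a side of $\Gamma_0$.
This gives points $x_k^\circ=(u_k,u_k,v_k^\circ)$ and steps $\sigma_k^\circ$.
They have a period $\ell$ that consists of complete tours of both polygons.
The points lie on the submanifold $N:=\{(u,u,v):u,v\in M\}$.

Choose $\ell$-periodic product charts and orthonormal frames near the points $x_k^\circ$, using the same ones for the first two components.
In these frames, the tangent and normal spaces of $N$ are the fixed subspaces
\begin{align*}
V=V_1\oplus V_2,\quad V_1=\{(a,a,0)\},\quad V_2=\{(0,0,a)\},\quad W=\{(a,-a,0)\}
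\end{align*}
of $\mathbb{R}^{3n}$. We denote the orthogonal projector onto $V$ by $P_V$.
At a point of $N$, the transport along a step in $V$ preserves $V_1$, $V_2$, and $W$.

Let $T_k^\circ$ be the matrix of the transport along $\sigma_k^\circ$.
Put $s_k^\circ:=T_k^\circ\sigma_k^\circ$ and $\Theta_k^\circ:=(T_k^\circ|_W)^{-\top}$.
Since $\Gamma$ is contracting, $\Theta^\circ_{\ell,0}$ has spectral radius $\gamma^\ell$ with $\gamma>1$.
Take a real invariant line or plane belonging to an eigenvalue of this modulus, on which $\gamma^{-\ell}\Theta^\circ_{\ell,0}$ is similar to an orthogonal map.
Choose $\ell$-periodic unit vectors $e_k\in W$ in its images under $\Theta^\circ_{k,0}$.
Then, for $j\leq k$,
\begin{align}\label{eq:normal}
\lVert\Theta^\circ_{k,j}\rVert\leq C(k+1)^n\gamma^{k-j},\qquad
\lVert(\Theta^\circ_{k,j})^{-1}e_k\rVert\leq C\gamma^{j-k}.
\end{align}

\medskip\noindent\emph{Step 2: A model sequence of distinct points.}
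Let $\delta>0$ be small.
Constants and the symbols $O(\cdot)$ and $o(1)$ are uniform in $k$, and $o(1)$ refers to $\delta\to0$.
Fix a geodesic ray from each of the finitely many points $v_k^\circ$.
Let $v_k$ be the point on that ray at distance $\delta\,((k\bmod\ell)+1/(k+2))$.
The $\ell$ residue classes of $(v_k)$ converge to distinct limits, and
\begin{align}\label{eq:separation}
\mathrm{dist}(v_j,v_k)\geq\delta(k+3)^{-2}\qquad(j>k).
\end{align}
Set $\bar x_k:=(u_k,u_k,v_k)$.
By changing the third component of $\sigma_k^\circ$ by $O(\delta)$, we obtain $\bar\sigma_k\in V$ with $R_{\bar x_k}(\bar\sigma_k)=\bar x_{k+1}$.

For a linear map $K:V\to W$, let $V(K):=\{a+Ka:a\in V\}$.
We describe a point $x$ near $\bar x_k$, together with the subspace $V(K)$, by the coordinates $\zeta=(x-\bar x_k,K)$.
Take the step $\bar\sigma_k+K\bar\sigma_k$ from $x$ and transport $V(K)$ along it.
Let $F_k(\zeta)$ be the coordinates of the result relative to $\bar x_{k+1}$.
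Then $F_k(0)=0$, and smoothness gives
\begin{align}\label{eq:linear}
F_k(\zeta)=A_k\zeta+O(\delta\lVert\zeta\rVert+\lVert\zeta\rVert^2).
\end{align}
Here, $A_k$ is the derivative for $\delta=0$, which is $\ell$-periodic.

Fix $\rho\in(\gamma^{-1/4},1)$, independently of $\delta$, such that Lemma \ref{lem:perron} applies to $(A_k)$ with $\lambda=\rho^2$.
Let $\mathcal{G}$ be the resulting operator, and put $\epsilon_k:=\delta\rho^k$.
A \emph{candidate} is a sequence $(\zeta_k,b_k,g_k)_{k\geq0}$, with $b_k,g_k\in\mathbb{R}^{3n}$, such that
\begin{align}\label{eq:candidate}
\lVert\zeta_k\rVert\leq\epsilon_k^2,\qquad\lVert b_k\rVert\leq\epsilon_k^3,\qquad\lVert g_k\rVert\leq2,\qquad\lVert P_Vg_k\rVert\leq\sqrt\delta.
\end{align}
A candidate determines $x_k$ and $K_k$ through $\zeta_k$.
We put
\begin{align*}
\sigma_k:=\bar\sigma_k+K_k\bar\sigma_k+b_k,
\end{align*}
and let $T_k$ be the matrix of the transport from $x_k$ along $\sigma_k$.
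We define $s_k$, $y_k$, $z_k$, and $\tau_k$ by the formulas of Section \ref{sec:method}, although we do not yet require that $R_{x_k}(\sigma_k)=x_{k+1}$.

Uniformly over candidates, $T_k=T_k^\circ+O(\delta)$, $P_Vy_k=o(1)$, and $s_k^\top y_k=o(1)$.
Hence, \eqref{eq:li} or \eqref{eq:powell} is always in use.
It follows that $z_k$ depends continuously on the candidate, and that for some constant $C_z$,
\begin{align}\label{eq:zmodel}
P_Vz_k=\hat\nu s_k^\circ+o(1),\qquad\lVert(I-P_V)z_k\rVert\leq C_z.
\end{align}

\medskip\noindent\emph{Step 3: The tangential part of the matrix.}
Given a candidate, let $E_0$ be the orthogonal projector onto $V(K_0)$, and define
\begin{align}\label{eq:E}
E_{k+1}:=T_k^{-\top}(E_k/\sigma_k)T_k^{-1}+\tau_k\frac{z_kz_k^\top}{s_k^\top z_k}.
\end{align}
We claim that this recursion is well defined and that, uniformly over candidates,
\begin{align}\label{eq:Ebounds}
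\lVert E_k\rVert\leq C,\qquad\sigma_k^\top E_k\sigma_k\geq c,\qquad a_1^\top E_ka_2=o(1)
\end{align}
for all unit vectors $a_1\in V_1$ and $a_2\in V_2$.

Let $\mathcal{E}$ be the set of positive semidefinite matrices of rank $2n$ whose quadratic form is positive definite on $V$.
It is relatively open in the closed set of positive semidefinite matrices of rank at most $2n$, and \eqref{eq:E} preserves that closed set.
A matrix $E\in\mathcal{E}$ is determined by $\ker E$, which is a complement of $V$, and by the inverse $G$ of its form on $V$.

Call the data of step $k$ \emph{ideal} if $T_k=T_k^\circ$, $\sigma_k=\sigma_k^\circ$, and \eqref{eq:zmodel} holds without the error term.
For ideal data, put $\Psi_k:=(I-s_kz_k^\top/(s_k^\top z_k))T_k$ and $Q_k:=\Psi_k|_V$.
Then \eqref{eq:E} maps $\mathcal{E}$ into itself and acts by
\begin{align*}
G\mapsto Q_kGQ_k^\top+\frac{s_ks_k^\top}{\tau_k\hat\nu\lVert s_k\rVert^2},\qquad\ker E\mapsto\Psi_k\ker E.
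\end{align*}
The first formula is the inverse BFGS update on $V$.
For the second, note that both terms of \eqref{eq:E} annihilate $\Psi_k\ker E$, and that $\ker\Psi_k=\mathbb{R}\sigma_k\subset V$.

On the factor $V_i$ that contains $\sigma_k$, the map $Q_k$ is the map $Q_\sigma$ of Step 1.
On the other factor, it is the identity up to the change of frame.
Thus, ideal updates preserve block diagonality of $G$, and $Q_{\ell,0}=0$.
After one period, $G$ is therefore independent of its initial value.
So is the kernel, which equals the range of $\Psi_{\ell,0}$.

Let $\mathcal{E}_0$ consist of $P_V$ and all results of one period of ideal updates.
The ideal data form a compact set, so $\mathcal{E}_0$ is a compact subset of $\mathcal{E}$, and its elements are block diagonal on $V_1\oplus V_2$.
Fix a compact neighborhood $\mathcal{E}_1$ of $\mathcal{E}_0$ in $\mathcal{E}$.
One period of ideal updates maps $\mathcal{E}_1$ into $\mathcal{E}_0$, and all denominators involved are bounded away from zero.
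By uniform continuity, one period of a candidate's updates is defined on $\mathcal{E}_1$ and maps it to within $o(1)$ of $\mathcal{E}_0$, and hence into $\mathcal{E}_1$.
By induction, $\mathrm{dist}(E_{j\ell},\mathcal{E}_0)=o(1)$ uniformly in $j$.
Uniform continuity for the intermediate steps now gives \eqref{eq:Ebounds}.

\medskip\noindent\emph{Step 4: A fixed point.}
Given a candidate, set $D_0:=I-E_0$ and
\begin{align}
J_k&:=T_k^{-\top}\left(I-\frac{E_k\sigma_kb_k^\top}{\sigma_k^\top E_k\sigma_k}\right)=T_k^{-\top}+O(\epsilon_k^3),\nonumber\\
D_{k+1}&:=J_k\left(D_k-\frac{D_kb_kb_k^\top D_k}{\sigma_k^\top E_k\sigma_k+b_k^\top D_kb_k}\right)J_k^\top.\label{eq:D}
\end{align}
Then $D_k\succeq0$ and $\ker D_{k+1}=J_k^{-\top}\ker D_k$.
Let $\zeta_k^+$ be the coordinates of the pair $(R_{x_k}(\sigma_k),J_k^{-\top}V(K_k))$ relative to $\bar x_{k+1}$.
We have $\zeta_k^+=F_k(\zeta_k)+O(\epsilon_k^3)$, so \eqref{eq:linear} gives
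\begin{align*}
h_k:=\zeta_k^+-A_k\zeta_k=O(\delta\epsilon_k^2).
\end{align*}

Put $Y_k:=(I+\epsilon_k^4D_k)^{-1}$, and let $P_k^\perp$ be the orthogonal projector onto $V(K_k)^\perp$.
Define a new sequence by
\begin{align*}
\zeta':=\mathcal{G}h,\qquad b_k':=-\epsilon_k^3Y_ke_k,\qquad g_k':=-\epsilon_kE_k\sigma_k+P_k^\perp(I-Y_k)e_k.
\end{align*}
Lemma \ref{lem:perron} gives $\lVert\zeta_k'\rVert\leq C\delta\epsilon_k^2$.
Since $0\preceq Y_k\preceq I$, we also have $\lVert b_k'\rVert\leq\epsilon_k^3$, $\lVert g_k'\rVert\leq1+C\delta$, and $\lVert P_Vg_k'\rVert\leq C\delta$.
For small $\delta$, the new sequence is thus a candidate.
Each of $E_k$, $D_k$, and $h_k$ depends continuously on finitely many terms of the candidate.
By Lemma \ref{lem:perron} and the Schauder--Tychonoff theorem, there is a fixed point, which we use from now on.

At the fixed point, $\zeta_{k+1}=\zeta_k^+$.
Hence, $x_{k+1}=R_{x_k}(\sigma_k)$ and, by induction, $\ker D_k=V(K_k)$.
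In particular, $D_k\sigma_k=D_kb_k$.
Lemma \ref{lem:split} shows that $B_k:=E_k+D_k$ satisfies \eqref{eq:bfgs}, with $B_0=I$.
The vector $(I-Y_k)e_k=-\epsilon_kD_kb_k$ lies in $V(K_k)^\perp$, so
\begin{align}\label{eq:g}
g_k=-\epsilon_kE_k\sigma_k+(I-Y_k)e_k=-\epsilon_kB_k\sigma_k.
\end{align}
Thus, $g_k\neq0$ and $\sigma_k=-\alpha_kB_k^{-1}g_k$ with $\alpha_k=1/\epsilon_k$.
We also record that
\begin{align}\label{eq:drain}
b_k^\top D_kb_k=\epsilon_k^2\,e_k^\top Y_k(I-Y_k)e_k\leq\epsilon_k^2.
\end{align}

\medskip\noindent\emph{Step 5: The Wolfe conditions.}
By \eqref{eq:Ebounds}, \eqref{eq:g}, and \eqref{eq:drain}, we have $c\epsilon_k\leq-g_k^\top\sigma_k\leq C\epsilon_k$.
Prescribe the function values $f_k:=-\sum_{j\geq k}g_j^\top\sigma_j=O(\epsilon_k)$.
Then $f_{k+1}=f_k+g_k^\top\sigma_k$, which implies the first Wolfe condition.

The vector $\mathcal{S}_{\sigma_k}(\sigma_k)$ is within $O(\epsilon_k^2)$ of $\mathcal{S}_{\bar\sigma_k}(\bar\sigma_k)\in V$, and hence of $V(K_{k+1})$.
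It is also within $O(\delta)$ of one of the factors $V_1$ and $V_2$, while $\sigma_{k+1}$ is within $O(\delta)$ of the other.
Therefore, \eqref{eq:Ebounds} and \eqref{eq:g} give
\begin{align*}
\lvert g_{k+1}^\top\mathcal{S}_{\sigma_k}(\sigma_k)\rvert\leq o(1)\epsilon_{k+1}+C\epsilon_k^2\leq c_2\lvert g_k^\top\sigma_k\rvert
\end{align*}
for small $\delta$.
Moreover, $\lVert\sigma_k\rVert\leq\sqrt2\Delta+O(\delta)\leq2\Delta$.

\medskip\noindent\emph{Step 6: The vectors $g_k-e_k$ decay exponentially.}
In the last two steps, $\delta$ is fixed and sufficiently small.
From \eqref{eq:D}, \eqref{eq:drain}, and $Dbb^\top D\preceq(b^\top Db)D$, we get $D_{k+1}\succeq(1-C\epsilon_k^2)J_kD_kJ_k^\top$.
Hence,
\begin{align}\label{eq:Dgrowth}
D_k\succeq\tfrac12J_{k,0}D_0J_{k,0}^\top.
\end{align}

The matrix $J_k$ maps $V(K_k)^\perp$ onto $V(K_{k+1})^\perp$.
Identify $W$ with $V(K)^\perp$ by $w\mapsto w-K^\top w$.
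The induced map on $W$ is $\Theta_k=\Theta_k^\circ+O(\epsilon_k^2)$, because the transports along $\bar\sigma_k$ and $\sigma_k^\circ$ agree on $W$.
Let $C_1\geq1$ bound all $\lVert\Theta_k^{-1}\rVert$, and choose $\theta\in(0,1)$ with $(C_1\gamma)^\theta\leq\gamma^{1/2}$.

For given $k$, put $j:=\lceil\theta k\rceil$ and $e':=\Theta_{k,j}(\Theta^\circ_{k,j})^{-1}e_k$.
Expand $\Theta_{k,j}$ in the differences $\Theta_i-\Theta_i^\circ$.
With $\Lambda:=C(k+1)^n$, the bounds \eqref{eq:normal} give
\begin{align*}
\lVert e'-e_k\rVert\leq C\Lambda\left(\exp\Bigl(C\Lambda\sum_{i\geq j}\epsilon_i^2\Bigr)-1\right),
\end{align*}
which decays exponentially in $k$.
Furthermore,
\begin{align*}
\lVert\Theta_{k,0}^{-1}e'\rVert=\lVert\Theta_{j,0}^{-1}(\Theta^\circ_{k,j})^{-1}e_k\rVert\leq CC_1^j\gamma^{j-k}\leq C\gamma^{-k/2}.
\end{align*}
Thus, $\xi:=e'-K_k^\top e'$ is exponentially close to $e_k$, and $\xi=J_{k,0}\xi_0$ for a nonzero $\xi_0\in V(K_0)^\perp$ with $\lVert\xi_0\rVert\leq C\gamma^{-k/2}$.

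Since $D_0\succeq\xi_0\xi_0^\top/\lVert\xi_0\rVert^2$, inequality \eqref{eq:Dgrowth} gives $D_k\succeq\xi\xi^\top/(2\lVert\xi_0\rVert^2)$.
Consequently,
\begin{align*}
\lVert Y_k\xi\rVert^2\leq\xi^\top Y_k\xi\leq2\epsilon_k^{-4}\lVert\xi_0\rVert^2\leq C\delta^{-4}(\gamma\rho^4)^{-k}.
\end{align*}
As $\gamma\rho^4>1$, the vectors $Y_ke_k$ decay exponentially.
By \eqref{eq:g}, so do the vectors $g_k-e_k$.
Since $g_k\neq0$ for all $k$, we conclude that $\inf_k\lVert g_k\rVert>0$.

\medskip\noindent\emph{Step 7: The objective function.}
The residue classes of $(\bar x_k)$ converge to $\ell$ distinct points of $N$.
Using tubular coordinates and cutoff functions, choose a smooth $\bar f$ that, near the $i$-th of these points, vanishes on $N$ and has gradient $e_i\in W$ along $N$.
Then $f_k-\bar f(x_k)$ and $g_k-\mathrm{grad}\bar f(x_k)$ decay exponentially.

By \eqref{eq:separation} and \eqref{eq:candidate}, the balls with centers $x_k$ and radii $c\delta(k+3)^{-2}$ are pairwise disjoint.
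Let $\psi_k$ be a function supported in the $k$-th ball that has value $f_k-\bar f(x_k)$ and gradient $g_k-\mathrm{grad}\bar f(x_k)$ at $x_k$.
We take it to be an affine function in the chart multiplied by a rescaled fixed cutoff.
For each $m$, the $C^m$ norm of $\psi_k$ is at most a polynomial in $k$ times an exponentially decaying factor.
Hence, $f:=\bar f+\sum_k\psi_k$ is smooth, $f(x_k)=f_k$, and $\mathrm{grad}f(x_k)=g_k$.
By Steps 4 and 5, our sequence is a run for $f$ with the stated properties.
\end{proof}

\subsection{A necessary and sufficient condition}
\begin{theorem}\label{thm:main}
Let $p\geq3$, and consider Algorithm \ref{alg:full} with $\phi_k=1$.
\begin{enumerate}
\item[(a)] If $\mathcal{T}$ is nonexpansive, the method is globally convergent on $M^p$ if and only if $\mathcal{T}$ is isometric.
\item[(b)] If $\mathcal{T}$ is irreducible, the following are equivalent: the method is globally convergent on $M^p$; there is no contracting cycle; the holonomy is bounded below.
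\end{enumerate}
\end{theorem}
\begin{proof}
By Theorems \ref{thm:convergence} and \ref{thm:failure}, it remains to show that the absence of contracting cycles implies isometry in (a), and holonomy bounded below in (b).

(a) If $\mathcal{T}_\sigma$ is nonexpansive but not an isometry, then $\lvert\det\mathcal{T}_\sigma\rvert<1$.
Complete $\sigma$ to a closed polygon.
Its holonomy satisfies $\lvert\det\Phi\rvert<1$, so it is a contracting cycle.

(b) We use a classical trace argument for matrix semigroups (cf.\ \cite{radjavi2000}).
The inverse holonomies of the closed polygons at $o$ form an irreducible semigroup $\Sigma$ containing $I$.
Let $\mathcal{A}$ be its linear span.
If there is no contracting cycle, then $\lvert\mathrm{tr}\,X\rvert\leq n$ for all $X\in\Sigma$.

Suppose that $X_j\in\Sigma$, $\lVert X_j\rVert\to\infty$, and $X_j/\lVert X_j\rVert\to X$.
Then $X\in\mathcal{A}$, and $\mathrm{tr}(YX)=0$ for all $Y\in\mathcal{A}$.
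All positive powers of $YX$ therefore have trace zero, so $YX$ is nilpotent.
Choose $v$ with $Xv\neq0$.
By irreducibility, $YXv=v$ for some $Y\in\mathcal{A}$, which is a contradiction.
Hence, $\Sigma$ is bounded.

Any polygon, with holonomy $\Phi$, can be joined to $o$ at both ends by polygons with uniformly bounded holonomies $\Phi'$ and $\Phi''$.
Then $\Phi^{-1}=\Phi'(\Phi''\Phi\Phi')^{-1}\Phi''$ is uniformly bounded.
\end{proof}

\section{Oblique and Stiefel manifolds}\label{sec:examples}
On the sphere $\mathbb{S}^{m-1}$, $m\geq2$, consider the retraction $R_x(\sigma)=(x+\sigma)/\lVert x+\sigma\rVert$.
The projection transport is the orthogonal projection onto the new tangent space.
It agrees with parallel translation on $\sigma^\perp$, and it maps $\sigma$ to $(1+\lVert\sigma\rVert^2)^{-1/2}$ times its parallel translate.
The differentiated retraction is the projection transport multiplied by $(1+\lVert\sigma\rVert^2)^{-1/2}$.
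The oblique manifold is $\mathcal{OB}(m,p)=(\mathbb{S}^{m-1})^p$.

\begin{corollary}\label{cor:standard}
Let $\mathcal{T}$ be the projection transport or the differentiated retraction.
For every $\Delta>0$, the conclusion of Theorem \ref{thm:failure} holds for the BFGS method on the following manifolds, equipped with the Euclidean metric:
\begin{enumerate}
\item[(a)] $\mathcal{OB}(m,p)$ with the above retraction, for $p\geq3$ and $m\geq2$;
\item[(b)] the Stiefel manifold $\{X\in\mathbb{R}^{m\times p}:X^\top X=I\}$ with the polar or QR retraction, for $p\geq3$ and $m\geq p+3$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) On the sphere, both transports are invertible, and $\lvert\det\mathcal{T}_\sigma\rvert<1$ for $\sigma\neq0$.
Thus, there are contracting cycles with arbitrarily short sides.

(b) Partition the row indices into sets $I_0,\ldots,I_p$, where $\lvert I_j\rvert=2$ for $1\leq j\leq3$ and $\lvert I_j\rvert=1$ for $j>3$.
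Consider the finite group generated by negating the rows in $I_0$, and by negating the rows in $I_j$ together with column $j$ for $j\geq1$.
It acts by isometries and commutes with the retractions and transports in question.
Its fixed points are the matrices whose $j$-th column is supported in $I_j$.
A component of this set is a copy of $\mathcal{OB}(2,3)$, on which the retraction and transport restrict to those of (a).

Decrease $\Delta$ so that the transport is invertible for steps of length at most $2\Delta$.
Take the function given by (a), extend it smoothly, and average it over the group.
Its gradient along $\mathcal{OB}(2,3)$ is fixed by the group, and hence is tangent to that submanifold.
By equivariance, the transport preserves the tangent and normal spaces of the submanifold.
Starting from $H_0=I$, the operators therefore remain block diagonal, and the run in (a) is also a run on the Stiefel manifold.
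\end{proof}

Theorem \ref{thm:main} is false for $p=1$.
On a single sphere, $B_k/\sigma_k$ annihilates $\sigma_k$, so the first term of \eqref{eq:bfgs} is the same for the projection transport as for parallel translation.
Hence, $\lVert B_{k+1}\rVert\leq\lVert B_k\rVert+C$.
By Proposition \ref{prop:growth}, the BFGS method is globally convergent there, although the transport is nonexpansive and not isometric.

The functions constructed so far are not explicit.
We now consider an instance of the off-diagonal cost function of Absil and Gallivan \cite{absil2006}, which is the second test problem in \cite{sakai2023}.

\begin{problem}\label{pbl:off}
Minimize $f(X):=\lVert X^\top X-\mathrm{ddiag}(X^\top X)\rVert_F^2$ over $X\in\mathcal{OB}(2,2)$, where $\mathrm{ddiag}$ denotes the diagonal part.
\end{problem}

\begin{theorem}\label{thm:example}
Apply Algorithm \ref{alg:full} to Problem \ref{pbl:off} with $\mathcal{T}=\mathcal{T}^R$, $c_1\leq0.01$, and $c_2\geq0.1$.
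There is a nonempty open set of pairs $(x_0,H_0)$ with the following property.
For every sequence $(\phi_k)\subset[0,4]$ and every choice of step lengths $\lVert\sigma_k\rVert\in[4,10]$, all steps satisfy the strong Wolfe conditions, and $\lVert g_k\rVert\geq\sqrt6$ for all $k$.
\end{theorem}
\begin{proof}
Let $\theta_1$ and $\theta_2$ be the angles of the two columns, and put $\vartheta:=\theta_1-\theta_2$.
Then $f=1+\cos2\vartheta$ and $g=-2\sin(2\vartheta)\,(1,-1)^\top$, so $\lVert g\rVert\geq\sqrt6$ for $\vartheta\in[\pi/6,\pi/3]$.
A step $\sigma=(t_1,t_2)^\top$ adds $\arctan t_i$ to $\theta_i$, and $T=\mathrm{diag}(1/(1+t_i^2))$.

Square brackets denote coordinates in the basis $(1,1)^\top/\sqrt2$, $(1,-1)^\top/\sqrt2$.
Put $P_{\min}:=1/(2\overline{\tau}\,\overline{\nu})$ and $P_{\max}:=2/(\underline{\tau}\,\underline{\nu})$.
Suppose that $\vartheta\in[\pi/6,\pi/3]$ and
\begin{align}\label{eq:region}
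H=\begin{bmatrix}P&PK\\PK&(P+d)K^2\end{bmatrix},\quad P_{\min}<P<P_{\max},\quad0<\lvert K\rvert<\varepsilon,\quad0<d<\varepsilon.
\end{align}
We analyze one iteration for small $\varepsilon$ and mark the new values by $+$.
The implied constants depend only on those in \eqref{eq:z}.

Since $g$ is parallel to $[0,1]$, the step is parallel to $[1,\kappa]$, where $\kappa:=K(1+d/P)$.
Hence,
\begin{align*}
r:=t_1t_2=\frac{\lVert\sigma\rVert^2}{2}\,\frac{1-\kappa^2}{1+\kappa^2}\in[7,50],\qquad T=\frac{1}{1+r}I+O(\varepsilon).
\end{align*}
The identities
\begin{align*}
\frac{t_1}{1+t_1^2}\pm\frac{t_2}{1+t_2^2}=\frac{(t_1\pm t_2)(1\pm r)}{(1+t_1^2)(1+t_2^2)}
\end{align*}
show that $s$ is parallel to $[1,\kappa']$, where $\kappa':=\kappa(1-r)/(1+r)$.

Let $v:=[-\kappa',1]$.
Since $v\perp s$, we have $T^\top v\perp\sigma$.
Thus, $T^\top v=\beta[-\kappa,1]$ with $\beta=(1+r)^{-1}+O(\varepsilon)$, and
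\begin{align*}
v^\top\tilde Hv=\beta^2\left(P(K-\kappa)^2+dK^2\right)=\frac{dK^2}{(1+r)^2}(1+O(\varepsilon)).
\end{align*}
Write \eqref{eq:update} as $H_+=ss^\top/(\tau s^\top z)+Z$.
Then $Z\succeq0$ and $Zz=0$.
By the Cauchy--Schwarz inequality,
\begin{align*}
v^\top Zv=v^\top\tilde Hv+(\phi-1)\frac{(v^\top\tilde Hz)^2}{z^\top\tilde Hz}\leq4v^\top\tilde Hv.
\end{align*}
By \eqref{eq:z}, the angle between the lines spanned by $z$ and $v$ is bounded away from zero.
Therefore, $\lVert Z\rVert=O(v^\top Zv)=O(K^2)$.

It follows that $P_+=\lVert s\rVert^2/(\tau s^\top z)+O(\varepsilon)$, which lies in $(P_{\min},P_{\max})$.
Moreover,
\begin{align*}
P_+(K_+-\kappa')=v^\top H_+[1,0]=O(K^2),\qquad d_+K_+^2\leq v^\top H_+v=v^\top Zv.
\end{align*}
Consequently,
\begin{align*}
0<\lvert K_+\rvert=\frac{r-1}{r+1}\lvert K\rvert(1+O(\varepsilon))\leq0.97\lvert K\rvert,\qquad
d_+\leq\frac{4d\,(1+O(\varepsilon))}{(r-1)^2}\leq d.
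\end{align*}
Since $H_+\succ0$, we have $d_+>0$. Thus, \eqref{eq:region} is preserved.

Finally, $\vartheta_+-\vartheta=\arctan((t_1-t_2)/(1+r))=O(\lvert K\rvert)$, and
\begin{align*}
\frac{f_+-f}{g^\top\sigma}=\frac{1+O(\varepsilon)}{1+r}>0.01,\qquad
\left\lvert\frac{g_+^\top s}{g^\top\sigma}\right\rvert=\frac{r-1}{(1+r)^2}(1+O(\varepsilon))<0.1.
\end{align*}
These inequalities imply the strong Wolfe conditions.

Take the open set defined by \eqref{eq:region} and $\lvert\vartheta-\pi/4\rvert<\varepsilon$.
As $\lvert K\rvert$ decays geometrically, induction gives $\lvert\vartheta_k-\pi/4\rvert=O(\varepsilon)$ uniformly in $k$.
Hence, $\vartheta_k$ stays in $[\pi/6,\pi/3]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For irreducible or nonexpansive invertible transports on a compact connected manifold $M$, we determined exactly when the safeguarded BFGS method with congruence and bounded Wolfe steps is globally convergent on $M^p$, $p\geq3$.
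The condition is that the holonomy be bounded below.
It does not depend on the Wolfe constants, on the spectral scaling, or on which of the two safeguards is used.
Thus, the nonexpansiveness that suits conjugate gradient methods does not replace isometry once the memory is kept.

We have not obtained a characterization for $p\leq2$.
Nor have we settled the case of reducible transports that have no contracting cycle and whose holonomy is not bounded below.
The counterexamples concern steps that the Wolfe conditions permit, and a particular line search procedure need not select them.

\end{document}
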